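\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Lipschitz Phase Retrieval using Positive Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Balan and Zou: if the squared magnitudes of frame coefficients determine every vector up to phase, then the analysis map has a globally defined Lipschitz left inverse, whose Lipschitz constant is within an absolute factor of the constant on exact data. The main step of their proof is a perturbation estimate for a retraction onto the non-negative operators of rank at most one. We write this retraction as a positive part, $A\mapsto(A-\lambda_2(A)I)_+$, and obtain the estimate by expanding one trace. The factor improves from $4+3\sqrt2$ to $2$.
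\end{abstract}

\section{Introduction}\label{sec1}

Let $\{f_1,\ldots,f_m\}$ be a frame for a real or complex Hilbert space $H$ of dimension $n$. Write $\hat H$ for the quotient of $H$ by the scalars of modulus one, and consider
\[
\alpha:\hat H\to\R^m,\qquad \alpha(x)=\big(|\ip{x}{f_k}|^2\big)_{1\le k\le m}.
\]
The frame is called \emph{phase retrievable} when $\alpha$ is injective. Noisy measurements need not lie in $\alpha(\hat H)$, so one wants a Lipschitz left inverse defined on all of $\R^m$.

Balan and Zou \cite{BZ14} constructed such an inverse, losing only a factor independent of $n$ and $m$ in the Lipschitz constant. The same bounds appear in \cite[Theorem 3.3(ii)]{BZ16}, and a version with a larger factor appears in \cite{BZ15}. They extend the map $\alpha(x)\mapsto xx^*$ by Kirszbraun's theorem and then apply the retraction $\pi(A)=(\lambda_1-\lambda_2)P_1$, where $\lambda_1\ge\lambda_2$ are the two largest eigenvalues of $A$ and $P_1$ is its leading spectral projection. The work lies in showing that $\pi$ is Lipschitz, since $P_1$ is discontinuous. The proof in \cite{BZ14} separates small spectral gaps from large ones, and treats the latter by integrating a Neumann series for the resolvent along a contour. The contour integral could be replaced by the Davis--Kahan theorem \cite{DK70}, or by its variational form due to Vu and Lei \cite[Lemma 4.2 and Corollary 4.1]{VL13}. One would still estimate the rotation of the eigenvector and the change of the gap separately, and then combine the two.

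We keep the construction of Balan and Zou and dispense with eigenvector perturbation. The observation is that $\pi(A)$ is the positive part of $A-\lambda_2I$. So, although the range of $\pi$ is not convex, $\pi$ is a scalar shift followed by the nearest point projection onto a \emph{convex} set, the cone of all non-negative operators. Such projections are firmly nonexpansive, a classical fact \cite[Chapter 4]{BC17} which for this cone is the one-line computation (\ref{eq:key}) below. The shift is controlled by the min--max principle. The resulting argument makes no distinction between small and large gaps, and one estimate serves for all the norms in the theorem.

Section \ref{sec2} fixes notation and states the results, and Section \ref{sec3} proves them. Like \cite{BZ14}, we use Kirszbraun's theorem. A proof of it is appended, so that the note depends only on linear algebra and compactness.

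\section{Notation. Statement of Main Results}\label{sec2}

Let $\Sym(H)$ be the real vector space of self-adjoint operators on $H$. The eigenvalues of $A\in\Sym(H)$, with multiplicity, are $\lambda_1(A)\ge\cdots\ge\lambda_n(A)$, and the Schatten norm $\norm{A}_q$ is their $\ell^q$ norm. The norm $\norm{\cdot}_2$ is Euclidean, with inner product $\tr(AB)$, and $\tr(AB)\ge0$ when $A,B\ge0$. The spectral theorem splits $A$ into its positive and negative parts:
\[
A=A_+-A_-,\qquad A_\pm\ge0,\qquad A_+A_-=0 .
\]
Since $B+\lambda_n(A-B)I\le A\le B+\lambda_1(A-B)I$, the min--max principle gives Weyl's inequality \cite[III.2]{Bh97}:
\begin{equation}\label{eq:weyl}
\lambda_n(A-B)\le\lambda_k(A)-\lambda_k(B)\le\lambda_1(A-B),\qquad 1\le k\le n .
\end{equation}

Put $xx^*=\ip{\cdot}{x}x$. The map $\kappa(x)=xx^*$ is a bijection from $\hat H$ onto the set $S^{1,0}(H)$ of non-negative operators of rank at most one. It defines the metrics
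\[
d_q(x,y)=\norm{xx^*-yy^*}_q,\qquad 1\le q\le\infty .
\]
The next proposition collects known facts (see \cite[Section 2]{BZ14}).

\begin{proposition}\label{prop}
\mbox{}
\begin{enumerate}
\item If $n\ge2$, then for all $x,y\in H$ there are $a,b\ge0$ and orthonormal vectors $u,v$ such that $xx^*-yy^*=a\,uu^*-b\,vv^*$.
\item For $1\le q\le\infty$ we have $d_q\le\max(1,2^{\frac1q-\frac12})\,d_2$.
\item If the frame is phase retrievable, there is $a_0>0$ such that
\begin{equation}\label{eq:a0}
\norm{\alpha(x)-\alpha(y)}_2^2\ge a_0\,d_1(x,y)^2\qquad\text{for all }x,y\in H .
\end{equation}
\end{enumerate}
\end{proposition}

We can now state the main result.

\begin{theorem}\label{main}
Suppose the frame is phase retrievable, and let $a_0>0$ be any constant satisfying (\ref{eq:a0}). There is a map $\omega:\R^m\to\hat H$ such that $\omega(\alpha(x))=x$ for every $x\in\hat H$ and, for all $1\le p,q\le\infty$ and $c,d\in\R^m$,
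\begin{equation}\label{eq:main}
d_q(\omega(c),\omega(d))\le\frac{\max(\sqrt2,\,2^{\frac1q})}{\sqrt{a_0}}\,\max(1,m^{\frac12-\frac1p})\,\norm{c-d}_p .
\end{equation}
In particular $d_1(\omega(c),\omega(d))\le\frac{2}{\sqrt{a_0}}\norm{c-d}_2$.
\end{theorem}

\begin{remark}
The main theorem of \cite{BZ14} is this statement, with the same $a_0$, but with $\max(\sqrt2,2^{1/q})$ replaced by $(3+2\sqrt2)\,2^{1/q-1/2}$ for $q\le2$ and by $3+2^{1+1/q}$ for $q>2$. Those factors are at least $5$ and ours is at most $2$. Hence Theorem \ref{main} contains that theorem for every $p$ and $q$.
\end{remark}

The proof rests on the following lemma.

\begin{lemma}\label{lem}
Let $n\ge2$. The map
\[
\pi(A)=\big(A-\lambda_2(A)I\big)_+
\]
sends $\Sym(H)$ into $S^{1,0}(H)$ and fixes each point of $S^{1,0}(H)$. For all $A,B\in\Sym(H)$,
\begin{equation}\label{eq:lem}
\norm{\pi(A)-\pi(B)}_2\le\lambda_1(A-B)-\lambda_n(A-B)\le\sqrt2\,\norm{A-B}_2 .
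\end{equation}
\end{lemma}

\begin{example}
As in \cite{BZ14}, take $A=\mathrm{diag}(1,1,0,\ldots,0)$ and $B=\mathrm{diag}(2,0,\ldots,0)$. Then $\pi(A)=0$ and $\pi(B)=B$, and all three terms of (\ref{eq:lem}) equal $2$. So the lemma is sharp. We do not claim that (\ref{eq:main}) is sharp.
\end{example}

\begin{remark}
The first inequality in (\ref{eq:lem}) and the same example show that the Lipschitz constant of $\pi$ in the operator norm is exactly $2$. We recall this value being attributed to Wenbo Li in lecture slides of Balan from about 2018. We quote the attribution from memory, have not seen that argument, and claim no priority for the value.
\end{remark}

The other ingredient is the classical extension theorem.

\begin{theorem}[Kirszbraun \cite{Ki34}]\label{kir}
Let $V$ be a finite-dimensional Euclidean space and $M$ a nonempty subset of $(\R^m,\norm{\cdot}_2)$. Every $L$-Lipschitz map $\varphi:M\to V$, $L>0$, has an $L$-Lipschitz extension $\Phi:\R^m\to V$.
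\end{theorem}

\section{Proofs of the results}\label{sec3}

\noindent{\bf Proof of Proposition \ref{prop}}

Parts 2 and 3 are immediate for $n=1$, so let $n\ge2$.

1. The quadratic form of $xx^*-yy^*$ is non-positive on $x^\perp$ and non-negative on $y^\perp$. Hence this operator has at most one positive and at most one negative eigenvalue, counted with multiplicity.

2. By part 1, $d_q(x,y)$ is the $\ell^q$ norm of $(a,b)\in\R^2$.

3. The vector $\alpha(x)-\alpha(y)$ depends linearly on $xx^*-yy^*$, so it equals $\alpha(\sqrt a\,u)-\alpha(\sqrt b\,v)$. By injectivity the last expression does not vanish on the compact set where $a,b\ge0$, $a+b=1$ and $u,v$ are orthonormal. Its norm has a positive minimum there, and (\ref{eq:a0}) follows by homogeneity. \hfill Q.E.D.

\bigskip
\noindent{\bf Proof of Lemma \ref{lem}}

The operator $A-\lambda_2(A)I$ has at most one positive eigenvalue, so $\pi(A)\in S^{1,0}(H)$. If $A\in S^{1,0}(H)$, then $\lambda_2(A)=0$ and $\pi(A)=A_+=A$.

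For the estimate, put
\[
X=A-\lambda_2(A)I,\qquad Y=B-\lambda_2(B)I,\qquad E=X-Y,\qquad D=X_+-Y_+ .
\]
Then $D=\pi(A)-\pi(B)$ and $E=D+Y_--X_-$. Since $X_+X_-=Y_+Y_-=0$,
\begin{equation}\label{eq:key}
\tr(DE)=\norm{D}_2^2+\tr(X_+Y_-)+\tr(Y_+X_-)\ge\norm{D}_2^2 .
\end{equation}
Since $\lambda_2(X)=\lambda_2(Y)=0$, inequality (\ref{eq:weyl}) gives $\lambda_n(E)\le0\le\lambda_1(E)$. Write $D=a\,uu^*-b\,vv^*$ as in Proposition \ref{prop}, so that $0\le a,b\le\norm{D}_2$. Then
\[
\norm{D}_2^2\le\tr(DE)=a\ip{Eu}{u}-b\ip{Ev}{v}\le\norm{D}_2\,\big(\lambda_1(E)-\lambda_n(E)\big).
\]
As $E$ and $A-B$ differ by a multiple of $I$, this proves the first inequality in (\ref{eq:lem}). The second follows from $(\lambda_1-\lambda_n)^2\le2(\lambda_1^2+\lambda_n^2)$. \hfill Q.E.D.

\bigskip
\noindent{\bf Proof of Theorem \ref{main}}

For $n\ge2$ let $\pi$ be the map of Lemma \ref{lem}. For $n=1$, where $\Sym(H)=\R$, let $\pi(A)=\max(A,0)$. In both cases $\pi$ is a retraction onto $S^{1,0}(H)$ that is $\sqrt2$-Lipschitz for $\norm{\cdot}_2$.

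By (\ref{eq:a0}) and $d_2\le d_1$, the map $\alpha(x)\mapsto xx^*$ is $a_0^{-1/2}$-Lipschitz from $\alpha(\hat H)\subset(\R^m,\norm{\cdot}_2)$ to $(\Sym(H),\norm{\cdot}_2)$. Let $\Phi$ be an extension given by Theorem \ref{kir}, and set
\[
\omega=\kappa^{-1}\circ\pi\circ\Phi .
\]
Then $\omega(\alpha(x))=\kappa^{-1}(\pi(xx^*))=x$, and
\[
d_2(\omega(c),\omega(d))\le\sqrt2\,\norm{\Phi(c)-\Phi(d)}_2\le\frac{\sqrt2}{\sqrt{a_0}}\,\norm{c-d}_2 .
\]
Part 2 of Proposition \ref{prop} and the bound $\norm{c-d}_2\le\max(1,m^{\frac12-\frac1p})\norm{c-d}_p$ now give (\ref{eq:main}). \hfill Q.E.D.

\bigskip
A reader who accepts Kirszbraun's theorem may stop here. The proof below is an elementary variant of the convex-analytic constructions of Bauschke and Wang \cite{BW10} and of Azagra, Le Gruyer and Mudarra \cite{ALM18}, and we claim no novelty for it.

\bigskip
\noindent{\bf Proof of Theorem \ref{kir}}

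All norms here are Euclidean. After scaling and translating, assume $L=1$, $0\in M$ and $\varphi(0)=0$. Let $K\subset\R^m\times V\times\R$ be the closed convex hull of the points
\[
g(z)=\big(z,\ \varphi(z),\ \norm{z}^2-\norm{\varphi(z)}^2\big),\qquad z\in M .
\]
A convex combination $(s,T,t)=\sum_iw_i\,g(z_i)$ satisfies $t\ge0$ and
\[
t-\norm{s}^2+\norm{T}^2=\frac12\sum_{i,j}w_iw_j\big(\norm{z_i-z_j}^2-\norm{\varphi(z_i)-\varphi(z_j)}^2\big)\ge0 .
\]
By continuity both inequalities hold on $K$. For $c\in\R^m$ define
\begin{align*}
F_c(s,T,t)&=2\norm{s-c}^2+\big(t-\norm{s}^2+\norm{T}^2\big)\\
&=\norm{s}^2+\norm{T}^2+t-4\ip{c}{s}+2\norm{c}^2 .
\end{align*}
The first expression shows that $F_c\ge0$ on $K$. The second, with $t\ge0$, shows that its sublevel sets in $K$ are compact. Choose a minimizer $k_c=(s_c,T_c,t_c)\in K$ and put $\Phi(c)=T_c$.

The function $F_c$ is $\norm{s}^2+\norm{T}^2$ plus an affine function, and its derivative at $k_c$ toward any point of $K$ is non-negative. Therefore
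\begin{equation}\label{eq:growth}
\norm{s-s_c}^2+\norm{T-T_c}^2\le F_c(k)-F_c(k_c)\qquad\text{for all }k=(s,T,t)\in K .
\end{equation}
If $c\in M$, take $k=g(c)$. Then $F_c(k)=0$, so (\ref{eq:growth}) forces $\Phi(c)=\varphi(c)$. For arbitrary $c,d$, take $k=k_d$ and average with the inequality obtained by exchanging $c$ and $d$:
\[
\norm{s_c-s_d}^2+\norm{T_c-T_d}^2\le2\ip{c-d}{s_c-s_d}\le\norm{c-d}^2+\norm{s_c-s_d}^2 .
\]
Hence $\norm{\Phi(c)-\Phi(d)}\le\norm{c-d}$. \hfill Q.E.D.

\end{document}
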